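# The `tree` Constraint Has No Polynomial Arc-Consistent CNF Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `tree` constraint partitions a digraph into $L$ anti-arborescences. A dedicated algorithm enforces generalized arc-consistency on it in linear time. We prove that unit propagation cannot do the same on any CNF decomposition of polynomial size. On the complete digraph with $n$ nodes, with $L$ fixed to $k$ and $4\le k\le n^{1/9}$, the smallest arc-consistent decomposition has size $n^{\Theta(k)}$. When $L$ is a variable, size $2^{\Omega(n^{1/7}/\log n)}$ is necessary. Even a rough bound on $L$ is out of reach: for every family of decompositions of polynomial size and every $\delta\in(0,1)$, there is a constant $k$ such that, for large $n$, propagation accepts $L=k$ on some domains that require $n^{1-\delta}$ trees.

## 1 Introduction

A global constraint can be given to a solver as a filtering algorithm or as a decomposition into simple constraints. Decompositions are portable and benefit from clause learning, so it matters which global constraints can be decomposed without losing propagation. Bessiere, Katsirelos, Narodytska and Walsh [5] tied this question to monotone circuits. They deduced from the hardness of perfect matching that `alldifferent` has no polynomial decomposition enforcing generalized arc-consistency (GAC).

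The `tree` constraint of Beldiceanu, Flener and Lorca [2] looks much easier. Its feasibility test only needs strongly connected components, and Fages and Lorca [9] enforce GAC in linear time with dominators. They argue for a global constraint by comparing it experimentally with one natural decomposition. This leaves open whether a better decomposition could replace their algorithm.

We show that none can. The obstacle is one of the simplest rules of the propagator: $L$ is at least the number of sink components. Suppose that $L=k$, and that we only ask a decomposition to fail when there are at least $K>k$ sink components. For $k\ge4$, large $n$ and $n/K\ge(k\ln n)^7$, we prove that the smallest size $S$ of such a decomposition satisfies
$$(n/K)^{k/200}\;\le\;S\;\le\;(9n/K)^{k}\,n^{O(1)}. \tag{1}$$
The upper bound simply enumerates the possible locations of the $k$ roots. In this range, enumeration is therefore optimal up to the constant in the exponent and a polynomial factor.

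Section 2 gives the definitions. Section 3 reviews earlier work and the tools we borrow. Section 4 proves the lower bound. Section 5 gives the upper bound and the consequences, including one for minimum cost arborescences.

## 2 Graph and Decomposition Definitions

Let $V$ be a set of $n$ nodes, and write $[k]=\{1,\dots,k\}$. An *envelope* is a set of arcs $E\subseteq V^2$, loops included. It lists the values left in the domains of the successor variables. A *tree partition* of $E$ selects one outgoing arc of $E$ at each node, so that the only circuits are loops. The nodes whose loop is selected are the *roots*, and there is one tree per root. A *sink component* is a strongly connected component that no arc leaves. In any tree partition, each sink component contains a root.

We consider CNF formulas with a variable $x_{uv}$ for each $(u,v)\in V^2$ and any number of auxiliary variables. The *size* of a formula is its number of literal occurrences. To *propagate on* $E$, we set $x_{uv}$ to false for all $(u,v)\notin E$ and run unit propagation. Propagation *fails* if a clause is falsified. (To have instantiated successors set to true as well, include the $n$ clauses $\bigvee_v x_{uv}$.)

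**Definition 1.** *A* decomposition of $\mathtt{tree}_{n,k}$ *is a formula whose models, restricted to the $x_{uv}$, are the partitions of $V^2$ into $k$ trees. It* enforces GAC *if, on every envelope, propagation fails when there is no solution and otherwise sets to false every arc that belongs to no solution.*

When $L$ is a variable with domain $[n]$, the formula has further variables that encode $L$. Fixing $L=k$ gives a decomposition of $\mathtt{tree}_{n,k}$ that is no larger, and preserves GAC. Our lower bound needs much less than GAC.

**Definition 2.** *Let $k<K\le n$. A formula* $(k,K)$-separates *if propagation never fails on an envelope that has a partition into $k$ trees, and always fails on an envelope that contains all loops and has at least $K$ sink components.*

Every decomposition of $\mathtt{tree}_{n,k}$ has the first property. If it enforces GAC, then it $(k,k+1)$-separates.

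A *monotone circuit* has inputs "$(u,v)\in E$", constants, and binary $\wedge$ and $\vee$ gates. It $(k,K)$-*separates* if it outputs 1 on envelopes of the first kind in Definition 2 and 0 on those of the second kind.

## 3 Decomposing the `tree` Constraint: A Survey

### 3.1 Existing decompositions

The model examined in [9, Section 3.1] forbids circuits by giving each node a height, and obtains $L$ by counting loops. It has a clausal form of polynomial size, but guarantees no level of consistency. Acyclicity and reachability have polynomial encodings that propagate better, based for instance on transitive closure or vertex elimination [10].

In an undirected graph, reachability is also enough to count components: one counts the nodes that reach no smaller node. In a digraph, such a node need not lie in a sink component, and the count is wrong. Our result shows that this cannot be repaired.

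### 3.2 Decompositions and monotone circuits

The following link is due to [5]. We recall the argument to make the size explicit.

**Proposition 1.** *If a formula of size $S$ $(k,K)$-separates, then so does a monotone circuit with $O(S^2)$ gates.*

*Proof.* Start from the literals $\neg x_{uv}$ with $(u,v)\notin E$. In each round, derive every literal of a clause whose other literals all have their negations derived. This stabilizes within $S$ rounds. Propagation fails exactly when some clause ends up with the negations of all its literals derived.

The statements "this literal is not yet derived" are monotone in $E$. Prefix and suffix disjunctions along each clause compute one round of them with $O(S)$ gates. The final test takes $O(S)$ more gates. □

### 3.3 Lower bounds for monotone circuits

We follow Razborov's approximation method [17], which discards a few inputs at each gate. Alternating between certificates for accepted and for rejected inputs comes from Haken [12] and from Berg and Ulfberg [4].

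We also use the spread lemma of Alweiss, Lovett, Wu and Zhang [1], as sharpened by Rao [16]. A family of $j$-element sets is $\kappa$-*spread* if every nonempty set $T$ lies in at most $\kappa^{j-|T|}$ of its members.

**Proposition 2 ([3, Theorem 3]).** *There is a constant $b_0\ge1$ with the following property. Let $0<p,\eta\le1/2$ and $\kappa\ge b_0p^{-1}\ln(j/\eta)$. Consider a $\kappa$-spread family of at least $\kappa^j$ sets of size $j$. A random set that contains each element independently with probability $p$ includes a member of the family with probability at least $1-\eta$.*

The reference assumes $j\ge2$. For $j=1$ the claim is $(1-p)^\kappa\le\eta$, which is immediate.

This lemma has given strong monotone lower bounds for cliques, for matchings and for lifted search problems [6, 7, 8, 15]. In the lifting theorems [8, 11, 15], one kind of input holds pointers and the other holds tables. In our problem each kind holds both, and the two interact. Dealing with this interaction, in Proposition 4, is the main new step.

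## 4 Lower Bound for the `tree` Constraint

**Theorem 1.** *There is an absolute constant $C$ such that, for all integers $4\le k<K\le n$, every formula that $(k,K)$-separates has size at least*
$$\left(\frac{n}{C\,K\,k^6\ln^2 n}\right)^{k/28}.$$

We test a circuit on random forests of $k$ stars and on random digraphs with $K$ sink components. At each gate, we maintain that almost every rejected digraph has a few nodes that conflict with all the accepted forests, apart from a small discarded set. An $\vee$ gate doubles the number of these nodes, and the work is to bring it down again.

Throughout this section we put
$$w=\lfloor k/4\rfloor,\qquad h=w(w+1),\qquad \lambda=8b_0k^2\ln n,\qquad \theta=k\lambda\sqrt{8K/n},\qquad \varepsilon=\frac{\theta}{2k\lambda}.$$
We assume $\theta\le1/4$, since the theorem will be trivial otherwise. These choices give
$$2k\lambda\varepsilon=\theta,\qquad \frac{4k\lambda K}{\varepsilon n}=\theta,\qquad 4h\le k^2,\qquad n^{-k^2}\le\theta^w. \tag{2}$$

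### 4.1 Feasible and infeasible envelopes

A *forest* is a pair $a=(c,r)$. Here $c:V\to[k]$ is a colouring whose classes all have at least $n/(2k)$ nodes, and $r:[k]\to V$ satisfies $c(r(i))=i$. Its envelope $E_a$ consists of all loops and all arcs $(v,r(c(v)))$. This envelope has a partition into $k$ trees.

To draw a forest, choose $c$ uniformly among all colourings. If some class is too small, the draw produces nothing. Otherwise choose each $r(i)$ uniformly in class $i$, independently. By Chernoff's bound, a forest is produced with probability at least $1-ke^{-n/(8k)}\ge9/10$.

A *labelling* is a map $y:V\to\{0,1,\dots,K\}$. A node is *marked* if its label is not 0. The envelope $E_y$ contains $(u,v)$ if $y(u)=0$ or $y(u)=y(v)$. It contains all loops, and each nonzero label that occurs forms a sink component.

To draw a labelling, treat the nodes independently and give each nonzero label probability $\varepsilon/K$. By (2), all $K$ nonzero labels occur with probability at least $1-Ke^{-\varepsilon n/K}\ge9/10$.

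We view partial maps as sets of pairs.

**Definition 3.** *A* sketch *is a pair $(\rho,\pi)$ of partial maps, $\rho$ from $[k]$ to $V$ and $\pi$ from $V$ to $[k]$. A labelling $y$* agrees *with it if all nodes of $\operatorname{dom}\pi$ are marked and:*

1. *for $u,v\in\operatorname{dom}\pi$, we have $\pi(u)=\pi(v)$ if and only if $y(u)=y(v)$;*
2. *for $v\in\operatorname{dom}\pi$ with $\pi(v)\in\operatorname{dom}\rho$, we have $y(\rho(\pi(v)))=y(v)$.*

Informally, the nodes of $\operatorname{dom}\pi$ see the trees as if they were the sink components. Agreement is preserved when $\rho$ or $\pi$ is restricted.

**Definition 4.** *Let $A$ be a set of forests. A set $U$ of marked nodes is a* witness *of $y$ against $A$ if $y$ agrees with no sketch $(r,c|_U)$ with $(c,r)\in A$. A witness is* small *if it has at most $h$ nodes and at most $w$ distinct labels. It is* medium *if it has at most $2h$ nodes and at most $2w$ distinct labels.*

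Any set of marked nodes that includes a witness is again a witness.

### 4.2 Cleaning

The next proposition serves for uniform colourings, with $p=1/k$, and for random labellings, with $p=\varepsilon/K$. It adapts the cleaning steps of [8, 11, 15].

A *pattern* is a partial colouring, or a partial labelling with nonzero labels, defined on at most $k^2$ nodes. There are at most $n^{3k^2}$ patterns of each kind. A set $Z$ of total maps *meets* a pattern if some member of $Z$ extends it, and *misses* it otherwise. If $Z$ meets $\pi$, a *blocker* of $\pi$ is an inclusion-minimal pattern among those that extend $\pi$ and are missed by $Z$.

**Proposition 3.** *Every set $Z$ of colourings, or of labellings, has a subset $Z^*$ with $\Pr[Z\setminus Z^*]\le n^{-4k^2}$ and the following property. For every $i\ge1$, each pattern $\pi$ met by $Z^*$ has at most $(\lambda/p)^i$ blockers of size $|\pi|+i$ with respect to $Z^*$.*

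*Proof.* Let $\eta=n^{-7k^2}$. Whenever the remaining members that extend some pattern have total probability in $(0,\eta]$, delete them. Each pattern is used at most once, so the loss is at most $n^{-4k^2}$. Let $Z^*$ be what remains.

Put $\kappa=\lambda/p$, and suppose that $\pi$ has more than $\kappa^i$ blockers of size $m=|\pi|+i$. Choose a largest pattern $\pi'\supseteq\pi$ with $|\pi'|<m$ that lies in more than $\kappa^{m-|\pi'|}$ of these blockers. Remove $\pi'$ from the blockers that contain it, and call the results *petals*. The petals have size $j=m-|\pi'|$, and there are more than $\kappa^j$ of them. By the choice of $\pi'$, they form a $\kappa$-spread family.

Select each pair (node, nonzero value) independently with probability $p$. Since $\lambda\ge b_0\ln(k^2/\eta)$, Proposition 2 shows that the selection includes a petal with probability at least $1-\eta$.

Now, one node at a time, replace the independent selections at that node by the single value of the random map. Fix the outcomes at all other nodes. A petal has at most one pair at the current node, so either success is already certain, or it requires one of $f$ particular values there, for some $f\ge0$. This has probability at most $fp$ before the replacement and exactly $fp$ after it. Hence the random map extends a petal with probability at least $1-\eta$.

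A member of $Z^*$ that extends $\pi'$ extends no petal. Such members therefore have total probability at most $\eta$, so there are none. Thus $Z^*$ misses $\pi'$, which contradicts the minimality of the blockers that contain $\pi'$. □

### 4.3 Shrinking the witnesses

**Proposition 4.** *Let $A$ be a set of forests and $B$ a set of labellings, each with a medium witness against $A$. There are $A'\subseteq A$ and $B'\subseteq B$ such that:*

1. $\Pr[A\setminus A']\le2\theta^w$ *and* $\Pr[B\setminus B']\le2\theta^w$;
2. *every $y\in B'$ has a small witness against $A'$;*
3. $A'=\emptyset$ *or* $\Pr[B']\le1/4$.

*Proof.* Fix orders on the patterns and on the sketches. The word "first" refers to these orders.

Choose a medium witness $W(y)$ for each $y\in B$. For each pattern $\beta$, let $B_\beta$ be the set of $y\in B$ with $y|_{W(y)}=\beta$. Clean each $B_\beta$ by Proposition 3, and put $B^*=\bigcup_\beta B_\beta^*$. Then $\Pr[B\setminus B^*]\le n^{-k^2}$.

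**Step 1: most forests need only $w$ of their roots.** Let $c$ be a colouring and $\rho$ a partial map with $c(\rho(i))=i$ on its domain. Call $(\rho,c)$ *decisive* if no $y\in B^*$ agrees with $(\rho,c|_{W(y)})$. For $(c,r)\in A$, the pair $(r,c)$ is decisive by the definition of a witness.

Fix $c$. Given $(c,r)\in A$, we grow $\rho\subseteq r$ from the empty map until $(\rho,c)$ is decisive or $|\rho|>w$.

Suppose that $(\rho,c)$ is not decisive. Take the first $\beta$ such that some $y\in B^*_\beta$ agrees with $(\rho,c|_{\operatorname{dom}\beta})$. This choice depends only on $\rho$ and $c$. By condition 1 of Definition 3, each colour $i\in c(\operatorname{dom}\beta)$ corresponds to a single label $\ell_i$ of $\beta$. For $\rho'\subseteq r$, define the pattern
$$d(\rho')=\{(\rho'(i),\ell_i)\ :\ i\in\operatorname{dom}\rho'\cap c(\operatorname{dom}\beta)\}.$$
A member of $B^*_\beta$ agrees with $(\rho',c|_{\operatorname{dom}\beta})$ exactly when it extends $d(\rho')$. So $B^*_\beta$ meets $d(\rho)$ and misses $d(r)$, and some blocker of $d(\rho)$ lies inside $d(r)$. Take the first such blocker and add to $\rho$ the new roots that it mentions.

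The blocker determines the new $\rho$, because a node $v$ can only be the root of colour $c(v)$. By Proposition 3, there are at most $(\lambda K/\varepsilon)^i$ ways to add $i$ roots in one step. An integer $s$ has at most $2^s$ compositions. Hence, over all choices of $r$, at most $(2\lambda K/\varepsilon)^s$ maps of size $s$ can be reached.

Each of these maps lies in the random $r$ with probability at most $(2k/n)^s$. By (2), the forests of $A$ for which the process reaches $|\rho|>w$ have probability at most $\sum_{s>w}\theta^s\le\theta^w$.

**Step 2: cleaning the colourings.** For each $\rho$ with $|\rho|\le w$, let $C_\rho$ be the set of colourings $c$ such that $c(\rho(i))=i$ on $\operatorname{dom}\rho$ and $(\rho,c)$ is decisive. Clean each $C_\rho$ by Proposition 3, and put
$$A'=\{(c,r)\in A\ :\ c\in C^*_\rho\text{ for some }\rho\subseteq r\text{ with }|\rho|\le w\}.$$
There are at most $(n+1)^k\le n^{3k^2}$ maps $\rho$. Together with Step 1, this gives $\Pr[A\setminus A']\le\theta^w+n^{-k^2}\le2\theta^w$.

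Call a sketch $(\rho,\pi)$ *live* if $|\rho|\le w$ and $C^*_\rho$ meets $\pi$. Let $U$ be a set of at most $k^2$ marked nodes, and suppose that $y$ agrees with no live sketch with $\operatorname{dom}\pi=U$. Then $U$ is a witness against $A'$, because for $(c,r)\in A'$ the sketch $(r,c|_U)$ restricts to such a live sketch.

**Step 3: building a new witness.** Given any labelling $y$, start with $U=\emptyset$ and repeat the following round.

- **(a)** Take the first live sketch $(\rho,\pi)$ with $\operatorname{dom}\pi=U$ with which $y$ agrees. If there is none, *return* $U$.
- **(b)** For each $i\in\pi(U)\cap\operatorname{dom}\rho$, add $\rho(i)$ to $U$ and extend $\pi$ by giving it colour $i$.
- **(c)** Take the first blocker of $\pi$, with respect to $C^*_\rho$, whose nodes are all marked. If there is none, *abort*. Otherwise add its new nodes to $U$ and call them *paid*. If more than $w$ nodes have been paid in total, stop with an *overflow*.

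Every $c\in C^*_\rho$ gives colour $i$ to $\rho(i)$. So the extension in (b) is well defined, and $C^*_\rho$ still meets $\pi$. By condition 2 of Definition 3, each node added in (b) has the same colour and the same label as a node already in $U$. Thus $y$ still agrees with $(\rho,\pi)$ after (b), and only paid nodes bring new labels.

Each completed round pays at least one node and adds at most $w$ unpaid nodes. At the start of a round, $U$ therefore has at most $w$ labels and at most $w+w^2=h$ nodes. By Step 2, a returned set is a small witness against $A'$.

We claim that the procedure does not abort when $y\in B^*$. After (b), extend $\pi$ to $U\cup W(y)$ as follows.

- A node whose label occurs in $U$ receives the colour that this label already has.
- Each other label of $W(y)$ receives a colour of its own, outside $\pi(U)\cup\operatorname{dom}\rho$.

At most $2w$ new colours are needed and at most $2w$ are excluded, so $k\ge4w$ colours suffice. The resulting map $\pi'$ has at most $3h+w\le k^2$ nodes, all marked, and $y$ agrees with $(\rho,\pi')$. If some $c\in C^*_\rho$ extended $\pi'$, then $y$ would agree with $(\rho,c|_{W(y)})$, although $(\rho,c)$ is decisive. So $C^*_\rho$ misses $\pi'$, and $\pi'$ includes a blocker of $\pi$. This proves the claim.

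**Step 4: overflow is unlikely.** Draw $y$ at random and pause the procedure just after (b) in some round. The *history* consists of the sketches and blockers chosen so far, together with the labels on the current set $U$.

Changing to 0 the label of a node outside $U$ leaves the history unchanged. We check this round by round.

- A chosen sketch is still agreed with, since all the nodes that Definition 3 inspects for it lie in $U$. This is the purpose of (b).
- A live sketch that was passed over in (a) is still not agreed with. Condition 1 is unaffected, and condition 2 only asks for nonzero labels.
- A chosen blocker has all its nodes in $U$, so they are still marked.
- A blocker that was passed over in (c) still has an unmarked node.

It follows that, for every set $T$ disjoint from $U$,
$$\Pr[\text{all nodes of }T\text{ are marked}\mid\text{history}]\le\varepsilon^{|T|}. \tag{3}$$
Indeed, fix a node $v\notin U$ and the labels of all other nodes. The set of labels of $v$ compatible with the history is empty or contains 0. So $v$ is marked with conditional probability at most $\varepsilon$. Applying this to the nodes of $T$ in turn gives (3).

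The history determines $\rho$ and $\pi$. By Proposition 3, (3) and (2), the round pays exactly $i\ge1$ nodes with conditional probability at most $(k\lambda\varepsilon)^i=(\theta/2)^i$. Summing over the compositions of $s$, the number of paid nodes equals $s$ at the end of some round with probability at most $\theta^s$. An overflow therefore has probability at most $\sum_{s>w}\theta^s\le\theta^w$.

Let $B'$ be the set of $y\in B^*$ on which the procedure returns. Then $\Pr[B\setminus B']\le n^{-k^2}+\theta^w\le2\theta^w$, and claims 1 and 2 hold.

Finally, suppose that $A'\ne\emptyset$. Then some sketch $(\rho,\emptyset)$ is live, and every labelling agrees with it. So every $y\in B'$ pays at least one node in the first round. Hence $\Pr[B']\le\sum_{i\ge1}(\theta/2)^i\le\theta\le1/4$, which is claim 3. □

### 4.4 From witnesses to size

**Proposition 5.** *If a monotone circuit with $N$ gates $(k,K)$-separates, then $N+1\ge\theta^{-w}/4$.*

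*Proof.* In topological order, we give each gate $g$ a set $A_g$ of forests and a set $B_g$ of labellings, and we discard some forests and labellings along the way. We maintain three properties:

- every forest $a$ with $g(E_a)=1$ lies in $A_g$ or has been discarded;
- every labelling $y$ with $g(E_y)=0$ lies in $B_g$ or has been discarded;
- every $y\in B_g$ has a small witness against $A_g$.

For an input or a constant, take all the forests it accepts and all the labellings it rejects. For a loop or a constant, one of these two sets is empty and there is nothing to prove. For an arc $(u,v)$ with $u\ne v$, the accepted forests satisfy $r(c(u))=v$, and the rejected labellings satisfy $y(u)\ne0$ and $y(v)\ne y(u)$. So $\{u\}$ is a small witness.

For $g=g_1\wedge g_2$, take $A_g=A_{g_1}\cap A_{g_2}$ and $B_g=B_{g_1}\cup B_{g_2}$. The old witnesses remain valid.

For $g=g_1\vee g_2$, each $y\in B_{g_1}\cap B_{g_2}$ has a medium witness against $A_{g_1}\cup A_{g_2}$, namely the union of its two small witnesses. Apply Proposition 4 to obtain $A_g$ and $B_g$, and discard what it removes.

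Apply Proposition 4 once more to the pair at the output gate. The circuit accepts every forest and rejects every labelling that uses all $K$ nonzero labels. So both resulting sets have probability at least $9/10-2(N+1)\theta^w$. If $N+1<\theta^{-w}/4$, both probabilities exceed $2/5$, which contradicts claim 3. □

*Proof of Theorem 1.* Let the formula have size $S$. It must depend on the envelope, so $S\ge1$. Proposition 1 gives a circuit with $N+1\le C_1S^2$, for an absolute constant $C_1\ge1$. Put
$$Q=(4C_1\theta)^{-2}=\frac{n}{C\,K\,k^6\ln^2n},\qquad\text{where } C=8192\,b_0^2C_1^2.$$
If $Q\le1$, there is nothing to prove. Otherwise $\theta\le1/4$, and Proposition 5 gives $S^2\ge\theta^{-w}/(4C_1)\ge Q^{w/2}$. Since $w\ge k/7$, we obtain $S\ge Q^{k/28}$. □

## 5 Tightness and Consequences

**Proposition 6.** *Let $1\le k<K\le n$. Then $\mathtt{tree}_{n,k}$ has a decomposition of size $(9n/K)^kn^{O(1)}$ that $(k,K)$-separates. It also has a decomposition of size $O(n^{k+5})$ that enforces GAC.*

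*Proof.* As in [5], we turn monotone circuits into clauses. A gate $g=g_1\wedge g_2$ gives $\neg g\vee g_1$ and $\neg g\vee g_2$. A gate $g=g_1\vee g_2$ gives $\neg g\vee g_1\vee g_2$. Constants are simplified away. The true values of the gates satisfy these clauses, and propagation falsifies every gate whose value on the current envelope is 0.

Split $V$ into $b=\lceil n/q\rceil$ blocks of at most $q=\lfloor(K-1)/k\rfloor$ nodes. Then $k<b\le3kn/K$. Consider the test "there are $k$ blocks such that every node reaches one of them". It accepts every partition into $k$ trees. It rejects every envelope with at least $K$ sink components, because $k$ blocks hold fewer than $K$ nodes.

There are $\binom bk\le(9n/K)^k$ choices of blocks, and reachability takes $O(n^3)$ monotone gates. Assert the output of this circuit and add a clausal form of the model of Section 3.1. This gives the first decomposition.

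For the second, let $F$ test whether some set of $k$ nodes, all carrying loops, is reached from every node. This circuit has $O(n^{k+3})$ gates and accepts exactly the envelopes that have a partition into $k$ trees. For each arc $(u,v)$, take a copy $F_{uv}$ of $F$ in which the other arcs leaving $u$ are set to 0, and add the clause $\neg x_{uv}\vee F_{uv}$. Add clauses saying that each node has exactly one successor.

The models are then the partitions into $k$ trees. If propagation ends without failure, every node keeps an outgoing arc, and every remaining arc $(u,v)$ has $F_{uv}=1$, so it belongs to a solution. □

If $n/K\ge(k\ln n)^7$ and $n$ is large, the base in Theorem 1 is at least $(n/K)^{1/7}$. Together with Proposition 6, this proves (1).

**Corollary 1.** *For large $n$, decompositions that enforce GAC obey the following bounds.*

1. *For $4\le k\le n^{1/9}$, the smallest size for $\mathtt{tree}_{n,k}$ is $n^{\Theta(k)}$.*
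2. *For $k=k(n)\le n/2$, polynomial size is possible if and only if $k$ is bounded.*
3. *When $L$ is a variable, the size is $2^{\Omega(n^{1/7}/\log n)}$.*

*Proof.* Claim 1 follows from (1) with $K=k+1$ and from Proposition 6.

For claim 2, Proposition 6 handles bounded $k$. For $k\ge4$, put $k'=\min(k,\lfloor n^{1/10}\rfloor)$. Choose $k-k'$ nodes and set to false all arcs incident to them, except their loops. The remaining formula $(k',k'+1)$-separates on the other nodes, of which there are at least $n/2$. By (1), its size is $n^{\Omega(k')}$, which is not polynomial if $k$ is unbounded.

For claim 3, fix $L=k=\lfloor n^{1/7}/\ln n\rfloor$ and take $K=k+1$. The base in Theorem 1 then exceeds 2. □

**Corollary 2.** *Consider decompositions of polynomial size in which $L$ is a variable, and let $0<\delta<1$. There is a constant $k$ such that, for all large $n$, propagation with $L=k$ does not fail on some envelope with at least $n^{1-\delta}$ sink components. The same holds with $L=\lceil\ln n\rceil$ and at least $n/\ln^9n$ sink components.*

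*Proof.* Otherwise the formula would separate the two numbers. In the first case, (1) gives size $n^{\Omega(\delta k)}$, which is too large for a suitable constant $k$. In the second case, Theorem 1 gives size $(\ln n)^{\Omega(\ln n)}$. □

*Remark 1.* If the number of trees is left free, an envelope is feasible exactly when every node reaches a loop [9]. The second construction of Proposition 6 then enforces GAC in polynomial size. So the pruning by dominators can be decomposed, whereas the bound on $L$ cannot.

The last consequence concerns dynamic programming. The cost of a minimum spanning tree of an undirected graph can be computed by a circuit with $O(n^3)$ operations $\min$, $\max$ and $+$ [14]. The directed problem cannot even be approximated in this way.

**Corollary 3.** *No constant-free $(\min,\max,+)$ circuit of polynomial size approximates the minimum cost of a spanning anti-arborescence within a factor $n/\ln^{11}n$ on the complete digraph with $n$ nodes and one additional root. This holds even for costs in $\{0,1\}$.*

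*Proof.* Given an envelope $E$, assign cost 0 to its arcs and cost 1 to all other arcs, including those entering the additional root. The optimum is at most $k$ if $E$ has a partition into $k$ trees. It is at least $K$ if $E$ has $K$ sink components.

Take $k=\lceil\ln n\rceil$ and $K=\lceil n/\ln^9n\rceil$. Suppose that the output always lies between the optimum and $n/\ln^{11}n$ times the optimum. For large $n$, it is then below $K$ in the first case and at least $K$ in the second.

All values in the circuit are nonnegative integers. Replace each value by the $K$ bits "the value is at most $t$", for $0\le t<K$. The input bits are monotone in $E$, and each operation takes $O(K^2)$ monotone gates. We obtain a monotone circuit of polynomial size that $(k,K)$-separates. Here $\theta=O(1/\sqrt{\ln n})$, so this contradicts Proposition 5. □

## 6 Conclusion

The `tree` constraint has a linear time GAC algorithm, but no CNF decomposition of polynomial size matches it under unit propagation. For $4\le k\le n^{1/9}$ trees, enumerating the roots is optimal up to the constant in the exponent. This turns the experimental case made in [9] for a global constraint into an unconditional theorem.

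The result concerns propagation on formulas built for the complete digraph. It does not bound the length of a search, and a formula built for one particular digraph may be smaller. Two questions remain open here: whether the size for variable $L$ is $2^{\Theta(n)}$, and whether the bound by sink components is equally hard to enforce for path partitioning.

## References

1. R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3), 2021.
2. N. Beldiceanu, P. Flener, and X. Lorca. The tree constraint. In *CPAIOR'05*, volume 3524 of *LNCS*, pages 64–78, 2005.
3. T. Bell, S. Chueluecha, and L. Warnke. Note on sunflowers. *Discrete Mathematics*, 344(7), 2021. arXiv:2009.09327.
4. C. Berg and S. Ulfberg. Symmetric approximation arguments for monotone lower bounds without sunflowers. *Computational Complexity*, 8(1), 1999.
5. C. Bessiere, G. Katsirelos, N. Narodytska, and T. Walsh. Circuit complexity and decompositions of global constraints. In *IJCAI'09*, 2009. arXiv:0905.3757.
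6. B. Cavalar, M. Göös, A. Riazanov, A. Sofronova, and D. Sokolov. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.
7. B. Cavalar, M. Kumar, and B. Rossman. Monotone circuit lower bounds from robust sunflowers. In *LATIN'20*, volume 12118 of *LNCS*, pages 311–322, 2020.
8. S. de Rezende and M. Vinyals. Lifting with colourful sunflowers. In *CCC'25*, 2025.
9. J.-G. Fages and X. Lorca. Revisiting the `tree` constraint. In *CP'11*, volume 6876 of *LNCS*, 2011.
10. M. Feyzbakhsh Rankooh and J. Rintanen. Propositional encodings of acyclicity and reachability by using vertex elimination. arXiv:2105.12908, 2021.
11. A. Garg, M. Göös, P. Kamath, and D. Sokolov. Monotone circuit lower bounds from resolution. *Theory of Computing*, 16, 2020.
12. A. Haken. Counting bottlenecks to show monotone P ≠ NP. In *FOCS'95*, 1995.
13. S. Jukna. *Boolean Function Complexity: Advances and Frontiers*. Springer, 2012. (General background on monotone circuits.)
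14. S. Jukna and H. Seiwert. Sorting can exponentially speed up pure dynamic programming. *Information Processing Letters*, 2020.
15. S. Lovett, R. Meka, I. Mertz, T. Pitassi, and J. Zhang. Lifting with sunflowers. In *ITCS'22*, 2022.
16. A. Rao. Coding for sunflowers. *Discrete Analysis*, 2020:2, 2020.
17. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR*, 281(4):798–801, 1985.
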